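# Bootstrapped DQN with Sparse Masks: Provable Exploration without Injected Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when Bootstrapped DQN explores efficiently in tabular episodic MDPs. The algorithm trains $L$ value functions, called heads. Each head keeps each transition with probability $p$ and computes its own targets, and one random head acts for a whole episode. To our knowledge, no regret bound was known for this mechanism.

With $S$ states, $A$ actions and $K$ episodes, we prove regret $\widetilde O(\sqrt{SAK/p})$, up to a lower order term, whenever $L\ge 1/p$ and $p\le 1/(S\,\mathrm{polylog})$. The proof rests on a new small deviation inequality. The plug-in value of a policy, computed with one pseudo-observation per state, is optimistic with a probability that depends on neither the horizon, the number of states nor the sample sizes.

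Conversely, when initial states may depend on past episodes, the regret is linear once $p\gtrsim(\log L)/S$. For small $p$, the factor $1/\sqrt p$ is unavoidable. Hence the best worst-case regret of tabular Bootstrapped DQN is $\widetilde\Theta(S\sqrt{AK})$.

## 1 Introduction

Many exploration methods in deep reinforcement learning descend from Bootstrapped DQN [18] and its variant with randomized priors [17]. They compute no confidence interval. Their heads disagree because they see different data, and following one head for an episode turns this disagreement into exploration.

The available theory concerns other algorithms. One line of work adds artificial noise to the rewards or targets and calibrates it to dominate the estimation error [2, 11, 20]. Another uses subsamples, but takes a minimum or a quantile over the ensemble inside every Bellman backup [6, 23]. Cassel and Rosenberg [6] describe the justification of heuristics such as Bootstrapped DQN as largely open, and they analyze an algorithm of the second kind.

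What is missing is a guarantee that respects the two defining features of the original method.

- No noise is added to the targets.
- The heads are never aggregated, either for training or for acting.

We give such a guarantee, together with matching lower bounds.

Our starting point is the optimism argument of SOAR, due to Viel, Viano and Cevher [23] and based on [5]. An average with a slightly inflated denominator underestimates its mean with constant probability, and disjoint batches provide independent attempts at this event. SOAR needs this for one backup at a time, because the successful batch may change from state to state. A head of Bootstrapped DQN must be optimistic as a whole, and requiring success at every state would give a probability exponentially small in $S$. We show that the constant probability survives the entire dynamic program.

**Positive result.** With $\widetilde O(S)$ heads and $p=1/L$, tabular Bootstrapped DQN has regret $\widetilde O(S\sqrt{AK})$ plus a term polylogarithmic in $K$. The leading term adapts to the variance and vanishes in deterministic MDPs.

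**Negative results.** Dense masks, such as the customary $p=1/2$ or $p=1$, lead to linear regret unless the number of heads is exponential in $S$. The transition occurs at $p=\widetilde\Theta(1/S)$, and tuning $p$ and $L$ cannot improve our rate by more than logarithmic factors.

## 2 Preliminaries and Notation

We consider an episodic MDP with $S$ states, at most $A$ actions per state and a terminal state $\bot$. Playing $a$ in $s$ produces a random cost and next state $(c,s')$. We write $Pf(s,a)=\mathbb E[f(s')]$, and all functions of the state vanish at $\bot$.

Each state has a depth in $\{1,\dots,H\}$, where $H\le S$. Every transition increases the depth or leads to $\bot$. Thus $S$ counts the states of all stages. Costs are nonnegative and sum to at most $1$ along every possible path. Policies are deterministic and Markov.

**Value functions and variance.** Let $V^\pi$ be the expected total cost of $\pi$. Let $\pi^\star$ be an optimal policy, with values $V^\star$ and $Q^\star$, and set $\Delta^\pi=V^\pi-V^\star$. Define
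$$\sigma^2(s,a)=\mathrm{Var}\big(c+V^\star(s')\big),\qquad \mathbb V=\max_{\pi,s}\ \mathbb E^\pi\Big[\sum_t\sigma^2(s_t,a_t)\,\Big|\,s_1=s\Big].$$
We always have $\mathbb V\le6$ (Lemma C.4).

**Interaction.** There are $K$ episodes. As in [3, 13], the initial state $s^k$ of episode $k$ is chosen by an adversary. It may be any state and may depend on the earlier trajectories.

The letters $C$ and $c_0$ denote large and small positive absolute constants, which may change between occurrences. For $\delta\in(0,1/2]$ we set
$$\Lambda=\log(10S^2ALK/\delta),\qquad \kappa=1/627.$$

## 3 The Algorithm

> **Algorithm 1: Tabular Bootstrapped DQN**
>
> **Require:** number of heads $L$, mask probability $p$, prior distribution.
>
> 1. Draw independent prior tables $q_1,\dots,q_L$. Set all datasets $\mathcal D_\ell(s,a)$ to be empty.
> 2. **For** $k=1,\dots,K$:
> 3. &emsp;For every head $\ell$, in order of decreasing depth, compute
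> $$Q^k_\ell(s,a)=\frac{q_\ell(s,a)+\sum_{(c,s')\in\mathcal D_\ell(s,a)}\big(c+V^k_\ell(s')\big)}{|\mathcal D_\ell(s,a)|+1},\qquad V^k_\ell(s)=\min_aQ^k_\ell(s,a).\tag{1}$$
> 4. &emsp;Observe $s^k$, draw $\ell_k$ uniformly from $[L]$, and follow the greedy policy $\pi^k_{\ell_k}$ of $Q^k_{\ell_k}$.
> 5. &emsp;For every observed transition $(s,a,c,s')$ and every $\ell$, independently with probability $p$, add $(c,s')$ to $\mathcal D_\ell(s,a)$.

Algorithm 1 is the method of [17, 18] with tables in place of networks and exact minimization in place of gradient steps. It has three components.

- **The data update.** The mask of a transition, which lists the heads that keep it, is drawn once and never refreshed.
- **The value update.** Equation (1) minimizes the masked squared temporal difference loss plus $\|Q-q_\ell\|^2$. The targets come from the same head.
- **The policy update.** One head acts greedily for the whole episode. Ties are broken in a fixed order.

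Some prior is needed, since the plain bootstrap already fails in bandits [14]. Ours has the weight of a single observation.

**Definition 3.1 (Admissible prior).** A random table $q$ is $b$-admissible if $|q(s,a)|\le b$ everywhere and
$$\mathbb P\big(\langle u,q\rangle\le-\|u\|_1\big)\ge1/11$$
for every nonnegative table $u$ supported on at most one action per state. This forces $b\ge1$.

**Remark 3.2.** The optimistic initialization $q\equiv-1$ is $1$-admissible. With it, the heads differ only through their masks. The randomized prior with independent uniform entries $\pm2\sqrt S$ is $2\sqrt S$-admissible, by Lemma C.3 and $\|u\|_1\le\sqrt S\|u\|_2$. Neither prior depends on $K$ or $\delta$.

### 3.1 Guarantees in the tabular case

**Definition 3.3 (Regret).** $\mathrm{Regret}(K)=\sum_{k=1}^K\Delta^{\pi^k_{\ell_k}}(s^k)$.

**Theorem 3.4 (Main Result).** Run Algorithm 1 with a $b$-admissible prior and
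$$\frac1L\le p\le\frac{\kappa}{48\,S\Lambda^2}.\tag{2}$$
With probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le C\Lambda\sqrt{\frac{\mathbb V\,SAK}{p}}+\frac{C\,bHS^2A\Lambda^2}{p}.$$
In particular, $L=\lceil CS\log^2(SAK/\delta)\rceil$ and $p=1/L$ give regret $\widetilde O\big(S\sqrt{\mathbb VAK}+bHS^3A\big)$.

**Remark 3.5.** With $S_0$ states per stage and costs in $[0,1]$ at each step, the leading term becomes $\widetilde O(H^2S_0\sqrt{AK})$. For comparison, [2] proves $\widetilde O(H^{5/2}S_0\sqrt{AK})$ for clipped RLSVI, which draws fresh independent Gaussian noise in every episode.

**Remark 3.6.** Our rate is a factor $\sqrt S$ above the minimax rate, which other algorithms attain [3, 6, 24]. Section 5 shows that Bootstrapped DQN cannot avoid this factor.

## 4 Theoretical analysis

Let $V^{k,\pi}_\ell$ be the evaluation of a policy $\pi$ by head $\ell$, obtained from (1) by replacing the minimum with the action $\pi(s)$. Backward induction gives $V^k_\ell=\min_\pi V^{k,\pi}_\ell$.

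The proof has two parts: (i) many heads are optimistic, and (ii) every head evaluates well-explored policies accurately. The first part follows from two results.

**Theorem 4.1 (Optimism of one head).** Fix a policy $\pi$, a state $s_1$ and arbitrary integers $n(s)\ge0$. For each $s$, draw $n(s)$ transitions $(c_{s,j},s'_{s,j})$ from $(s,\pi(s))$. Draw also an admissible prior $q$, all these draws being independent. Define
$$\widehat V(s)=\frac{q(s,\pi(s))+\sum_{j\le n(s)}\big(c_{s,j}+\widehat V(s'_{s,j})\big)}{n(s)+1}.$$
Then $\mathbb P\big(\widehat V(s_1)\le V^\pi(s_1)\big)\ge\kappa$.

**Theorem 4.2 (Optimism of the ensemble).** Under (2), with probability at least $1-\delta/5$, for all $k$ and $s$ at least $\kappa L/2$ heads satisfy $V^k_\ell(s)\le V^\star(s)$.

For the second part, let $N^k(s,a)$ be the number of visits to $(s,a)$ before episode $k$. Define
$$\eta^k=\frac{\Lambda}{pN^k+\Lambda},\qquad\beta^k=4\sqrt{\sigma^2\eta^k}+45bHS\,\eta^k,\qquad W^{k,\pi}(s)=\mathbb E^\pi\Big[\sum_t\beta^k(s_t,a_t)\,\Big|\,s_1=s\Big].$$

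**Lemma 4.3 (Accuracy).** With probability at least $1-\delta/2$, for all $k,\ell,\pi$ and at every state,
$$|V^{k,\pi}_\ell-V^\pi|\le2W^{k,\pi}+\tfrac56\Delta^\pi.$$

Together, these statements bound the average suboptimality of the heads by the average of their widths $W$. The acting head is uniform, so the data are collected where these widths are measured, and a counting argument concludes. Full proofs are in Appendix B.

### 4.1 Proof sketch of Theorem 4.1

Consider a walker that, in each state, picks uniformly among the observations and the pseudo-observation, and stops if it picks the latter. Let $B$ be the probability that it stops in this way. The prior lowers $\widehat V(s_1)$ by an amount of order $B$.

The same number $B$ bounds the probability that two walkers use a common observation. It follows that the sampling error is a sum of independent terms of size at most $B$, plus a remainder of norm at most $B/2$. So the nonlinearity of the dynamic program is never larger, in order, than the effect of the prior. The fourth moment method then applies.

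### 4.2 Proof sketch of Theorem 4.2

The visit counts depend on the data, so we need optimism for all $K^S$ possible count vectors along $\pi^\star$. Each observation is shared by about $pL$ heads. The ensemble therefore concentrates like $1/p$ disjoint batches, which pays for the union bound when $1/p\gtrsim S$, up to logarithms.

**Choice of the mask probability.** Theorem 4.2 needs $p$ to be small, while the widths in Lemma 4.3 grow as $p$ decreases. Both effects are real, as we show next.

## 5 Two hard exploration tasks

**Theorem 5.1 (Dense masks).** Suppose that $p(S-1)\ge2400\log(4L)$. There is an MDP with $S$ states and $A=H=2$, a rule choosing initial states from past costs, and numbers $K_0,1/\gamma\le(2bS)^C$ with the following property. For every $b$-admissible prior, with probability at least $1/42$,
$$\mathrm{Regret}(K)\ge\gamma(K-K_0)\qquad\text{for all }K.$$

In this task, the optimal action leads to a uniformly random state among $S-1$ noisy ones. The adversary stops sampling the states that look bad after $N$ visits and keeps sampling the others. This gives every head a pessimistic bias of order $1/\sqrt N$. The heads spread only by $1/\sqrt{pNS}$, so they all abandon the optimal action.

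**Theorem 5.2 (Sparse masks).** Suppose that $A\ge2$, that $1/L\le p\le\kappa/(24\Lambda^2)$ and that $K\ge C(b^2+\Lambda)SA/p$. There is an MDP with $H=1$, whose initial states are visited cyclically, such that for every $b$-admissible prior
$$\mathbb E\,\mathrm{Regret}(K)\ge c_0\sqrt{SAK/p}.$$

**Corollary 5.3.** Use either prior of Remark 3.2. Let $A,H\ge2$, $K\ge(SA)^C$ and $S\ge C\log^3K$. Then
$$c_0\,S\sqrt{\frac{AK}{\log K}}\ \le\ \inf_{1/p\le L\le\sqrt K}\ \sup\ \mathbb E\,\mathrm{Regret}(K)\ \le\ C\,S\sqrt{AK}\log^2K,$$
where the supremum is over MDPs and rules for the initial states.

**Remark 5.4.** If each transition is kept by at least one head on average, Theorem 5.1 shows that $\widetilde\Omega(S)$ heads are necessary. Logarithmically many suffice when the ensemble is aggregated inside the backups [6, 23].

## 6 Conclusions and Open Questions

Random masks and one pseudo-observation suffice for efficient exploration, provided that each head sees at most about a $1/S$ fraction of the data. This fraction and the resulting regret are tight up to logarithms. Our results concern tables and exact updates, and we make no claim about neural networks.

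**Open Questions.** The upper bound covers a fixed initial state, but Theorem 5.1 uses adaptively chosen ones. We do not know whether denser masks suffice when the initial state is fixed. It is also open whether Theorem 4.1 extends to MDPs with cycles, or to the prior $q\equiv0$.

## Appendix A. Related Works

**Batch ensembles.** The minimum of shrunken batch means was introduced for bandits in [5] and brought to MDPs by SOAR [23]. Cassel and Rosenberg [6] use a quantile and Feige's inequality [7] to obtain minimax regret. These are the closest works. In both MDP algorithms, all batches share one next-state value function, so a statement about a single average suffices. Theorem 4.1 plays the role of Feige's inequality for an estimate that has degree up to $H$ in the empirical transitions.

**Bootstrap exploration.** In bandits, [14] adds a number of pseudo-rewards proportional to the sample size, and [19] combines fresh Dirichlet weights with one optimistic pseudo-observation. Bayes-UCBVI [22] takes a quantile of Bayesian bootstrap values inside each backup. Like our prior, its pseudo-observations are better than any attainable outcome.

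**Injected noise.** Frequentist guarantees for randomized value functions appear in [2, 20, 24], and [16] bounds the Bayesian regret of an incremental method with perturbed targets. For linear bandits in dimension $d$, ensembles with perturbed rewards are analyzed in [10, 11, 12, 15], and [11] shows that $\Omega(d)$ members are necessary. In these works the learner controls the law of the perturbation. With masks, the randomness comes from the unknown environment and also changes the estimated transitions.

**Techniques.** Deriving regret from constant-probability optimism follows [1, 20], and tracking the fraction of optimistic members follows [12]. Union bounds over visit counts appear in [15, 26]. The absorption of $1/H$ terms in Lemma 4.3 comes from [3]. We also use the fourth moment method [4], concentration for read-$k$ families [8, 9], and the classical device of computing a second moment with two walkers in one random environment. Theorem 5.1 exploits the bias of adaptively sampled means [21]. A related failure of Thompson sampling in high dimension is shown in [25].

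## Appendix B. Theoretical Analysis

We generate the data in advance. Each pair $(s,a)$ has a *tape* of independent entries, each consisting of a transition and an independent mask in $\{0,1\}^L$. The $j$-th visit to the pair reads the $j$-th entry. A pair is visited at most once per episode, so $K$ episodes use at most $K$ entries.

### B.1 Proof of Theorem 4.1

Write $V=V^\pi$, $q(s)=q(s,\pi(s))$ and $w(s)=1/(n(s)+1)$. A walker starts at $s_1$. In state $s$ it picks a slot uniformly from $\{0,\dots,n(s)\}$. Slot $0$ kills it, and slot $j\ge1$ moves it to $s'_{s,j}$.

Let $\widehat d(s)$ be the probability, given the data, that the walker visits $s$. Set
$$d(s)=\mathbb E\,\widehat d(s),\qquad\widehat B=\sum_s\widehat d(s)w(s),\qquad B=\mathbb E\widehat B=\sum_sd(s)w(s)>0.$$
Thus $\widehat B$ is the conditional probability of being killed.

**Step 1: error decomposition.** Let $Y_{s,j}=c_{s,j}+V(s'_{s,j})-V(s)$ and $\xi(s)=w(s)\sum_jY_{s,j}$. The $Y_{s,j}$ are independent and centered, and each lies in an interval of length one. Hence $|Y_{s,j}|\le1$ and $\mathrm{Var}\,\xi(s)\le w(s)/4$.

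The error $e=\widehat V-V$ satisfies
$$e(s)=\xi(s)+w(s)\big(q(s)-V(s)\big)+w(s)\sum_je(s'_{s,j}).$$
Unrolling this identity and using $V\ge0$ gives
$$e(s_1)\le G+R+\sum_s\widehat d(s)w(s)q(s),\qquad G=\sum_sd(s)\xi(s),\quad R=\sum_s\big(\widehat d(s)-d(s)\big)\xi(s).$$
Given the data, admissibility makes the prior term at most $-\widehat B$ with probability at least $1/11$. Since $627=11\cdot57$, it suffices to prove
$$\mathbb P(Z>0)\ge1/57,\qquad\text{where }Z=\widehat B-G-R.$$

**Step 2: two walkers.** Let $E$ be an event determined by the states that the walker visits and by whether it is killed. Let $\widehat{\mathbb P}(E)$ be its probability given the data. We claim that
$$\mathbb E\big[\widehat{\mathbb P}(E)^2\big]\le\mathbb P(E)\big(\mathbb P(E)+B\big).\tag{3}$$
The left side is the probability that two walkers, run independently on the same data, both satisfy $E$.

Condition on the path of the first walker, including its slots and their contents. It uses at most one slot per state, and the other observations keep their original independent laws. Redraw the observations that it used. Run a third walker on the modified data, with the same slot choices as the second.

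The modified data have the original law and are independent of the first path. So the third walker satisfies $E$ with probability $\mathbb P(E)$. It picks a redrawn slot with probability at most $\sum_sd(s)w(s)=B$, and otherwise it coincides with the second walker. Hence the second walker satisfies $E$ with conditional probability at most $\mathbb P(E)+B$. This proves (3).

Applying (3) to the events "visit $s$" and "be killed" gives
$$\mathrm{Var}\,\widehat d(s)\le B\,d(s),\qquad\mathbb E\widehat B^2\le2B^2.\tag{4}$$

**Step 3: the remainder.** The variable $\widehat d(s)$ depends only on observations at smaller depths. Ordered by depth, the terms of $R$ are therefore martingale differences. Thus $\mathbb ER=0$, and by (4)
$$\mathbb ER^2=\sum_s\mathrm{Var}\,\widehat d(s)\cdot\mathrm{Var}\,\xi(s)\le\sum_sB\,d(s)\frac{w(s)}4=\frac{B^2}4.$$

**Step 4: the linear term.** The variable $G$ is the sum of the independent centered terms $d(s)w(s)Y_{s,j}$, each bounded by $B$ in absolute value. With $v^2=\mathbb EG^2$, this gives $\mathbb EG^4\le3v^4+B^2v^2$. For $v>0$, Hölder's inequality yields
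$$\mathbb E|G|\ge\frac{v^3}{\sqrt{\mathbb EG^4}}\ge\frac{v^2}{2v+B}\ge\frac v2-\frac B4.$$
The resulting bound also holds for $v=0$.

**Step 5: conclusion.** Let $z=\mathbb E\max(Z,0)$. Then $z\ge\mathbb EZ=B$. Since $\widehat B\ge0$ and $G+R$ is centered, we also have
$$z\ge\tfrac12\mathbb E|G+R|\ge\frac v4-\frac{3B}8.$$
Hence $v\le4z+\frac32B\le5.5z$. It follows that $\|Z\|_2\le\sqrt2B+v+B/2\le7.5z$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge z^2/\mathbb EZ^2\ge1/57$. ∎

### B.2 Proof of Theorem 4.2

Condition on the masks and suppose that they are regular in the sense of Lemma C.2. Fix a state $s$ and a vector $N\in\{0,\dots,K-1\}^S$. Let head $\ell$ evaluate $\pi^\star$ using, at each state $x$, the entries that it keeps among the first $N(x)$ on the tape of $(x,\pi^\star(x))$. Let $I_\ell$ indicate that this evaluation at $s$ is at most $V^\star(s)$.

The sample sizes are now deterministic, so Theorem 4.1 gives $\mathbb E[I_\ell\mid\text{masks}]\ge\kappa$. By Lemma C.2 and (2),
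$$\mathbb P\Big(\sum_\ell I_\ell<\kappa L/2\ \Big|\ \text{masks}\Big)\le e^{-\kappa/(24p\Lambda)}\le e^{-2S\Lambda}.$$
There are $SK^S\le e^{S\Lambda}$ choices of $(s,N)$. Including irregular masks, the total failure probability is at most $(SAK+1)e^{-\Lambda}\le\delta/5$.

The counts in any episode form one of the vectors $N$, and $V^k_\ell\le V^{k,\pi^\star}_\ell$. ∎

### B.3 Proof of Lemma 4.3

**Step 1: concentration.** Fix a pair $(s,a)$, a head and a count $N<K$. Let $n$ be the number of entries kept among the first $N$, and let $n_x$ of them lead to the state $x$. For the kept entries put $Y_j=c_j+V^\star(s'_j)-Q^\star(s,a)$.

Apply Lemma C.1 to the masks, and Bernstein's inequality given the masks. Except with probability $(3+2S)e^{-\Lambda}$, we have for all $x$
$$n\ge\frac{pN}2-\Lambda,\qquad\Big|\sum_jY_j\Big|\le\sqrt{2n\sigma^2\Lambda}+\Lambda,\qquad|n_x-nP(x)|\le\sqrt{2nP(x)\Lambda}+\Lambda.\tag{5}$$
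A union bound makes (5) hold for all pairs, heads and counts with probability at least $1-\delta/2$. We work on this event.

Put $w=1/(n+1)$ and $\theta=\min(1,\Lambda w)$. Then $w\le\theta$. At $N=N^k(s,a)$, the first inequality in (5) gives $\eta^k\ge\Lambda/(2n+3\Lambda)\ge\theta/5$.

**Step 2: one backup.** Fix $k,\ell,\pi$. Let $e=V^{k,\pi}_\ell-V^\star$ and $D=V^{k,\pi}_\ell-V^\pi=e-\Delta^\pi$. The value $V^{k,\pi}_\ell$ averages path costs plus at most one prior entry, so it lies in $[-b,1+b]$. Hence $|e|\le2b$.

At the pair $(s,\pi(s))$, write $\widehat P(x)=wn_x$ and $g=Q^\star(s,\pi(s))-V^\star(s)\ge0$. Then
$$e(s)=g+\zeta+\widehat Pe,\qquad\Delta^\pi(s)=g+P\Delta^\pi,\qquad\zeta=w\Big(\sum_jY_j+q_\ell-Q^\star\Big).$$
By (5) and $|Y_j|\le1$, we have $|\zeta|\le\sqrt{2\sigma^2\theta}+3b\theta$.

Next, $\widehat P(x)-P(x)=w(n_x-nP(x))-wP(x)$, and $\sqrt{2nP(x)\Lambda}\le nP(x)/(2H)+H\Lambda$. When $\Lambda w<1$, these facts and (5) give
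$$|\widehat Pe-Pe|\le\frac{P|e|}{2H}+6bHS\,\theta.$$
When $\Lambda w\ge1$, the same inequality holds because its left side is at most $4b$.

Subtracting the two recursions and using $|e|\le|D|+\Delta^\pi$, we obtain
$$|D(s)|\le\beta^k(s,\pi(s))+\Big(1+\frac1{2H}\Big)P|D|+\frac{P\Delta^\pi}{2H}.$$

**Step 3: unrolling.** Since $g\ge0$, we have $\mathbb E^\pi\Delta^\pi(s_t)\le\Delta^\pi(s_1)$ for all $t$. An episode has at most $H$ steps, and $(1+\frac1{2H})^H\le\frac53$. Therefore $|D|\le\frac53\big(W^{k,\pi}+\frac12\Delta^\pi\big)$. ∎

### B.4 Proof of Theorem 3.4

Work on the events of Theorem 4.2 and Lemma 4.3. Fix $k$ and evaluate all functions at $s^k$. Write $\Delta_\ell$ and $W_\ell$ for the suboptimality and the width of $\pi^k_\ell$. Lemma 4.3 gives
$$\tfrac16\Delta^\pi-2W^{k,\pi}\le V^{k,\pi}_\ell-V^\star\le2\Delta^\pi+2W^{k,\pi}.\tag{6}$$

If head $j$ is optimistic, the left inequality gives $\Delta_j\le12W_j$. Every head $\ell$ evaluates its own greedy policy no higher than $\pi^k_j$. So (6) gives
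$$\tfrac16\Delta_\ell-2W_\ell\le V^k_\ell-V^\star\le V_\ell^{k,\pi^k_j}-V^\star\le26W_j.$$
Average over all $\ell$ and over the at least $\kappa L/2$ optimistic heads $j$:
$$\frac1L\sum_\ell\Delta_\ell\le\Big(12+\frac{312}\kappa\Big)\frac1L\sum_\ell W_\ell.\tag{7}$$

Let $\mathbb E_k$ condition on the priors, the earlier episodes with their masks, and $s^k$. Let $X_k=\sum_t\eta^k(s_t,a_t)\in[0,H]$, where the sum runs along episode $k$. Since $\ell_k$ is uniform, (7) and Cauchy–Schwarz give
$$\mathbb E_k\Delta_{\ell_k}\le C\sqrt{\mathbb V\,\mathbb E_kX_k}+CbHS\,\mathbb E_kX_k.\tag{8}$$

Each pair is visited at most once per episode, so
$$\sum_kX_k\le SA\sum_{N=0}^{K-1}\frac{\Lambda}{pN+\Lambda}\le\frac{2SA\Lambda^2}p.$$
By Lemma C.1 and $H\le S$, except with probability $2e^{-\Lambda}\le\delta/5$,
$$\sum_k\mathbb E_kX_k\le\frac{6SA\Lambda^2}p,\qquad\mathrm{Regret}(K)\le2\sum_k\mathbb E_k\Delta_{\ell_k}+\Lambda.$$
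Sum (8) over $k$ and apply Cauchy–Schwarz again. The failure probabilities add up to less than $\delta$. ∎

### B.5 Proof of Theorem 5.1

The hypothesis implies $1/p\le S$ and $\log L\le S$. Let $N$ be the smallest fourth power above $(2bS)^{C_1}$, for a large absolute constant $C_1$. Set
$$J=S-1,\qquad M=N^{3/4},\qquad\gamma=\frac1{56\sqrt N}.$$
The notation $O_*$ hides fixed polynomials in $b$, $S$ and $\log N$. Increasing $C_1$ makes any term $O_*(N^{-1/8})$ as small as we wish.

**The environment.** There are $J$ leaves. Each has one action, which incurs a Bernoulli$(1/2)$ cost and terminates. The root $x$ has two actions. The *risky* action is free and leads to a uniform leaf. The *safe* action costs $1/2+\gamma$ and terminates. Each safe play adds $\gamma$ to the regret.

Let $Y_{ij}\in\{\pm1/2\}$ be the centered $j$-th cost of leaf $i$. For each $i$, the adversary starts $N$ episodes at that leaf and computes $T_i=\sum_{j\le N}Y_{ij}$. If $T_i\le0$, it continues until the leaf has $N^2$ visits. After all leaves have been treated, every episode starts at $x$.

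**Step 1: all heads inherit a bias.** Let $m_{ij\ell}$ be the masks at the leaves. Define
$$U_{i\ell}(t)=\sum_{j\le t}m_{ij\ell}Y_{ij},\qquad X_{i\ell}=\mathbf 1\{T_i>0\}\frac{U_{i\ell}(N)}{pN},\qquad\bar X_\ell=\frac1J\sum_iX_{i\ell}.$$
Averaging over the masks and using Lemma C.3 gives
$$\mathbb EX_{i\ell}=\frac{\mathbb E\max(T_i,0)}N\ge\frac1{7\sqrt N}.$$

Put $\tilde U=U_{i\ell}(N)/\sqrt{pN}$ and $\tilde X=\sqrt{pN}X_{i\ell}$, so that $|\tilde X|\le|\tilde U|$. Since $pN\ge1$ and $\cosh u\le1+u^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm2\tilde U}\le(1+1/N)^N\le3$.

For $\lambda\in[0,1]$ and real $u$, we have $e^{-\lambda u}\le1-\lambda u+\frac{\lambda^2}2e^{2|u|}$. Therefore
$$\mathbb Ee^{-\lambda\tilde X}\le\exp\big(-\lambda\sqrt p/7+3\lambda^2\big).$$
The leaves are independent. Chernoff's method with $\lambda=\sqrt p/84$ gives
$$\mathbb P(\bar X_\ell\le4\gamma)\le e^{-pJ/2352}\le\frac1{4L}.$$
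So, with probability at least $3/4$, we have $\bar X_\ell>4\gamma$ for all $\ell$.

**Step 2: the other errors are smaller.** Let $(I_j,m_{j\ell})$ be the leaves and masks on the tape of the risky action. Apply Hoeffding's inequality and a union bound over $O(SLN^4)$ sums. With probability at least $7/8$, the following hold for all heads, all leaves and all $0\le t'<t\le2N^2$.

- On every tape, the head keeps $pt+O_*(\sqrt t)$ of the first $t$ entries.
- $U_{i\ell}(t)-U_{i\ell}(t')=O_*(\sqrt{t-t'})$. In particular, $X_{i\ell}=O_*(N^{-1/2})$.
- $\sum_{j\le t}m_{j\ell}X_{I_j\ell}=pt\bar X_\ell+O_*\big(\sqrt t\max_i|X_{i\ell}|\big)$. For this bound we condition on the tapes of the leaves.

Suppose that the risky action has been played $t\in[M,2M]$ times. A leaf with $T_i>0$ then has between $N$ and $N+2M$ visits, and (1) gives
$$V_\ell(i)-\frac12=\frac{U_{i\ell}(N)+O_*(N^{3/8})}{pN+O_*(N^{3/4})}=X_{i\ell}+O_*(N^{-5/8}).$$
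Any other leaf has between $N^2$ and $2N^2$ visits. There $V_\ell(i)-\frac12=O_*(1/N)$ and $X_{i\ell}=0$, so the same estimate holds.

Apply (1) at the root, where the prior contributes $O_*(1/M)$. For every head we obtain
$$Q_\ell(x,\text{risky})=\tfrac12+\bar X_\ell+O_*(N^{-5/8})>\tfrac12+2\gamma.\tag{9}$$
Moreover, once the safe action has been played at least $M/44$ times, every head satisfies from then on
$$Q_\ell(x,\text{safe})\le\tfrac12+\gamma+O_*(1/M)<\tfrac12+2\gamma.\tag{10}$$

**Step 3: the risky action is abandoned.** Call a head *eager* if $q_\ell(x,\text{safe})\le-1$. An eager head always has $Q_\ell(x,\text{safe})\le\frac12+\gamma$. The expected fraction of eager heads is at least $1/11$, so this fraction is at least $1/22$ with probability at least $1/21$. Condition on such priors. The events of Steps 1 and 2 concern only the tapes and keep their probabilities.

If the risky action is ever played $M$ times, consider the next $M$ episodes. Their heads are independent and uniform, so with probability at least $7/8$ at least $M/44$ of them are eager. Inequality (9) holds throughout these episodes, so the eager heads play safe. Afterwards both (9) and (10) hold, and no head plays the risky action again.

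Thus the risky action is played at most $2M$ times, with probability at least $\frac1{21}(1-\frac14-\frac18-\frac18)=\frac1{42}$. Take $K_0=JN^2+2M$. ∎

### B.6 Proof of Theorem 5.2

Let $T=\lfloor K/S\rfloor$, $n_0=pT/(A-1)$ and $\gamma=1/(16\sqrt{n_0})$. By assumption, $n_0$ is at least a large multiple of $b^2+\Lambda$. In every state, one safe action costs $1/2-\gamma$. The other $A-1$ actions are noisy, with Bernoulli$(1/2)$ costs.

Condition on regular masks for which every head keeps between $pN/2-\Lambda$ and $2pN+\Lambda$ of the first $N$ entries of every tape, for all $N\le K$. By Lemmas C.1 and C.2, this fails with probability at most $3SALKe^{-\Lambda}$.

Fix a noisy pair and a count $N\le T/(A-1)$. A head then has $n$ observations, with $n+1\le4n_0$. By admissibility and Lemma C.3, with probability at least $\frac1{11}\cdot\frac3{32}\ge\kappa$, its prior is at most $-1$ and its centered costs sum to at most $-\sqrt n/4$. In that case
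$$Q_\ell-\frac12\le-\frac{\sqrt n/4+3/2}{n+1}\le-\frac1{4\sqrt{n+1}}\le-2\gamma.$$
By Lemma C.2, at least $\kappa L/2$ heads satisfy this inequality, except with probability $e^{-\Lambda}$. Let $\mathcal G$ be the event that the mask conditions hold and that this conclusion holds for all such pairs and counts. Then $\mathbb P(\mathcal G)\ge1-4SALKe^{-\Lambda}\ge1/2$.

During the first $T$ visits to a state, some noisy action has count at most $T/(A-1)$. Once the safe action has been played $T/4$ times, each head has, on $\mathcal G$, at least $n_0/8-\Lambda\ge32b\sqrt{n_0}$ observations of it. Its estimate then exceeds $1/2-2\gamma$, so at least $\kappa L/2$ heads prefer a noisy action.

Let $F$ be the number of noisy plays in these $T$ visits. If $\mathbb P(F\ge T/4)\ge1/4$, then $\mathbb EF\ge T/16$. Otherwise, $\mathcal G\cap\{F<T/4\}$ has probability at least $1/4$. Hence, at each visit $t\in[T/2+1,T]$, with probability at least $1/4$ a fraction $\kappa/2$ of the heads prefers a noisy action. The acting head is drawn independently, so $\mathbb EF\ge(T/2-1)\kappa/8$.

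In both cases $\mathbb EF\ge c_0T$. Summing over the states gives $\mathbb E\,\mathrm{Regret}(K)\ge c_0\gamma ST\ge c_0\sqrt{SAK/p}$. ∎

### B.7 Proof of Corollary 5.3

For the upper bound, apply Theorem 3.4 with $\delta=1/K$. Since $K\ge(SA)^C$, we have $L\le\sqrt K$ and $\Lambda=O(\log K)$, and the first term of the bound dominates.

For the lower bound, take $\delta=1/2$, so that again $\Lambda=O(\log K)$. If $p(S-1)\ge2400\log(4L)$, Theorem 5.1 gives expected regret at least $\gamma(K-K_0)/42\ge S\sqrt{AK}$.

Otherwise $p=O((\log K)/S)$. Then $S\ge C\log^3K$ gives $p\le\kappa/(24\Lambda^2)$, and $pK\ge\sqrt K$ gives the condition on $K$ in Theorem 5.2. That theorem yields expected regret at least $c_0S\sqrt{AK/\log K}$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** Let $Z_1,\dots,Z_n\in[0,R]$ be adapted to a filtration, and let $\mu_k$ be the mean of $Z_k$ given the past. Each of the following holds with probability at least $1-e^{-\Lambda}$:
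$$\sum_kZ_k\le2\sum_k\mu_k+R\Lambda,\qquad\sum_k\mu_k\le2\sum_kZ_k+2R\Lambda.$$

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\big(\sum_k(Z_k-2\mu_k)/R\big)$ and $\exp\big(\sum_k(\mu_k/2-Z_k)/R\big)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma C.2.** Suppose that $pL\ge1$. Call the masks *regular* if each of the first $K$ entries of every tape is kept by at most $r=3pL\Lambda$ heads. This has probability at least $1-SAKe^{-\Lambda}$.

Fix regular masks. For each $\ell$, let $I_\ell$ be an indicator with conditional mean at least $\kappa$. Suppose that it depends only on $q_\ell$ and on those of these entries that head $\ell$ keeps. Then
$$\mathbb P\Big(\sum_\ell I_\ell<\kappa L/2\ \Big|\ \text{masks}\Big)\le\exp\Big(-\frac\kappa{24p\Lambda}\Big).$$

*Proof.* The first claim follows from Lemma C.1, since $2pL+\Lambda\le r$.

For the second claim we use Finner's inequality [8]. It states that if $f_1,\dots,f_L$ are nonnegative functions of independent variables, and each variable enters at most $r\ge1$ of them, then $\mathbb E\prod_\ell f_\ell\le\prod_\ell(\mathbb Ef_\ell^r)^{1/r}$.

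Take $f_\ell=e^{-I_\ell/r}$. Since $1-e^{-1}\ge5/8$, we obtain $\mathbb E\exp(-\sum_\ell I_\ell/r)\le\exp(-5\kappa L/(8r))$. Markov's inequality then bounds the probability by $\exp(-\kappa L/(8r))$. ∎

**Lemma C.3.** Let $X=\sum_iu_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. Then $\mathbb P(X\le-\|u\|_2/2)\ge3/32$ and $\mathbb E|X|\ge\|u\|_2/\sqrt3$.

*Proof.* We have $\mathbb EX^2=\|u\|_2^2$ and $\mathbb EX^4\le3\|u\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\|u\|_2^2/4)\ge3/16$, and $X$ is symmetric. The second claim follows from Hölder's inequality. ∎

**Lemma C.4.** $\mathbb V\le6$.

*Proof.* Fix a policy and an initial state. Let $g_t=Q^\star(s_t,a_t)-V^\star(s_t)\ge0$. The martingale
$$\sum_t\big(c_t+V^\star(s_{t+1})-Q^\star(s_t,a_t)\big)=\Big(\sum_tc_t-V^\star(s_1)\Big)-\sum_tg_t$$
has second moment $\mathbb E^\pi\sum_t\sigma^2(s_t,a_t)$. The first term on the right is at most $1$ in absolute value. From any state, the expected sum of the remaining $g_t$ equals $\Delta^\pi\le1$. Therefore
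$$\mathbb E\Big(\sum_tg_t\Big)^2\le2\,\mathbb E\sum_tg_t\sum_{t'\ge t}g_{t'}\le2.$$
The second moment of the martingale is thus at most $(1+\sqrt2)^2\le6$. ∎
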